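\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bm}{\mathbf}
\newcommand{\cm}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\Err}{\mathrm{Err}}

\title{A Short Convergence Proof for Robust Gradient Descent in Low-Rank Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent with robust gradient estimates is a general tool for fitting low-rank tensors to heavy-tailed data. Its theory rests on the local convergence theorem of Zhang, Wang, Li and Sun, whose proof follows the core tensor, the factor matrices and a balancing penalty separately, and imports a perturbation lemma. We give a short, self-contained proof. Once the penalty is treated as extra coordinates of the residual, the algorithm becomes a single iteration of Landweber type, and expanding one square gives the contraction. We recover the initialization radius, the linear rate and the statistical error for every tensor order. The condition on the gradient estimates is relaxed by the square of the condition number, which is optimal. Examples show that the printed statement needs three corrections, all implicit in its original proof.
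\end{abstract}

\section{Introduction}

\subsection{Robust Low-Rank Tensor Estimation}

A tensor of low Tucker rank is described by a small core and one factor matrix for each mode, and it can be estimated by gradient descent on these components. When the data are heavy-tailed, a few observations can dominate the sample gradient. \citet{zhang2024} therefore run the descent with robust estimates of the partial gradients. Their general result, Theorem~1 of that paper, says that the iterates approach the true tensor at a linear rate until they reach an error level set by the accuracy of these estimates. Their rates for tensor linear regression, logistic regression and principal component analysis are all derived as applications of this theorem.

The original proof is long, in part because of a penalty that keeps the columns of each factor matrix nearly orthogonal and of equal length. It sets up separate recursions for the factors and the core, bounds the contribution of the penalty by a computation of its own, and expands the Tucker product term by term. It then quotes an error bound of \citet{han2022} and chooses the tuning parameters so that three competing groups of terms have the right signs.

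We observe that the penalty needs no separate analysis. Append the matrices $\bm{U}_k^\top\bm{U}_k-b^2\bm{I}$, with a suitable weight, to the tensor residual $\cm{A}-\cm{A}^*$. In the new coordinates the penalty is a squared loss, so it satisfies the very inequality that is assumed of the statistical loss. The proof then needs only two facts about the stacked residual: its first two derivatives are bounded, and its norm controls the distance to the set of true decompositions.

This article makes three contributions.
\begin{itemize}
\item[1.] We prove the local convergence theorem from Taylor's formula and the polar decomposition. No result from the literature on tensor estimation is used.
\item[2.] The same proof weakens two hypotheses. With $\kappa$ the condition number of the true tensor, the stability coefficient may be of order $\kappa^{-2}$ instead of $\kappa^{-4}$, and the penalty weight may be chosen without knowing $\kappa$. The order $\kappa^{-2}$ cannot be improved.
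\item[3.] We correct the step size in the printed statement, make explicit a bound on the noise, and restore a term that vanishes for balanced initial values. The statement is false if any one of these points is left as printed.
\end{itemize}

Section~\ref{sec:2} recalls the algorithm and states the theorem. Section~\ref{sec:3} examines its conditions through examples, and Section~\ref{sec:4} closes with a discussion. The complete proof is in Appendix~\ref{app}.

\subsection{Related Literature}

The closest work is that of \citet{han2022}, who analyzed the penalized Tucker iteration with sample gradients under the restricted correlated gradient condition. The proof of \citet{zhang2024} adapts their argument. Like ours, these proofs combine an error bound with a one-step descent inequality, in the manner of the regularity condition of \citet{candes2015}. Our Lemma~\ref{lem:2} is a form of Lemma~E.2 of \citet{han2022}. We prove it in full by standard subspace perturbation steps \citep[cf.][]{wedin1972} and claim no novelty for it. For matrices, \citet{tu2016} merged a balancing penalty with the squared loss through a symmetric lifting, which is a precedent for our stacking. \citet{tong2022} and \citet{qin2025} avoid the penalty by changing the algorithm, to scaled and Riemannian gradient descent, respectively.

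Our descent step comes from the theory of nonlinear inverse problems. \citet{hanke1995} proved that the error of the Landweber iteration decreases under a tangential cone condition. \citet{dehoop2012} obtained that condition, and a linear rate, from a Lipschitz derivative and a Lipschitz stability estimate. We use their mechanism with a set of solutions in place of a single solution, and with a correlated gradient in place of the residual. Low-rank recovery was studied as a composition with a smooth map by \citet{charisopoulos2021}, and separating the robust gradient error by the triangle inequality follows \citet{prasad2020}. What we add is the reduction of the penalized Tucker iteration to this setting, with no loss in the dependence on the parameters. Table~\ref{tab} lists the resulting changes.

\begin{table}[ht]
\centering\small
\caption{Two proofs of the local convergence theorem}\label{tab}
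\vspace{0.2cm}
\begin{tabular}{lll}
\toprule
 & \citet{zhang2024} & This article\\
\midrule
Core and factors & Separate recursions & One recursion\\
Penalty & Bounded apart, then traded off & Part of the residual\\
Higher-order terms & Full multilinear expansion & Taylor's formula\\
Error bound & Quoted from \citet{han2022} & Proved (Lemma~\ref{lem:2})\\
Gradient error & Young's inequality, tuned weight & Triangle inequality\\
Admissible $\phi/(\alpha^2b^{2d})$ & Order $\kappa^{-4}$ & Order $\kappa^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Matrices are written as $\bm{X}$ and tensors as $\cm{X}$. The symbols $\cm{X}_{(k)}$, $\times_k$, $\circ$ and $\otimes$ stand for the mode-$k$ matricization, the mode-$k$ product, the outer product and the Kronecker product. With the Kronecker factors suitably ordered,
\begin{equation}\label{eq:unfold}
(\cm{S}\times_{j=1}^d\bm{U}_j)_{(k)}=\bm{U}_k\cm{S}_{(k)}(\otimes_{j\neq k}\bm{U}_j)^\top.
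\end{equation}
We write $\|\cdot\|$ for the operator norm, $\sigma_j(\cdot)$ for the $j$-th largest singular value, and $\fn{\cdot}$ for the Frobenius norm. A tuple of matrices and tensors is regarded as the vector of all its entries, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\fn{\cdot}$. The relations $\lesssim$ and $\asymp$ hide constant factors.

\section{Methodology}\label{sec:2}

\subsection{The Robust Gradient Iteration}

Let $\overline{\mathcal{L}}(\cm{A};z)$ be a differentiable loss for a parameter $\cm{A}\in\mathbb{R}^{p_1\times\cdots\times p_d}$ and an observation $z$. The true parameter $\cm{A}^*$ has Tucker ranks $(r_1,\dots,r_d)$. To a tuple $\bm{F}=(\cm{S},\bm{U}_1,\dots,\bm{U}_d)$, with $\cm{S}\in\mathbb{R}^{r_1\times\cdots\times r_d}$ and $\bm{U}_k\in\mathbb{R}^{p_k\times r_k}$, we attach
\[
\cm{A}=\cm{S}\times_{j=1}^d\bm{U}_j,\qquad
\bm{D}_k=\bm{U}_k^\top\bm{U}_k-b^2\bm{I}_{r_k},\qquad
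\mathcal{L}(\bm{F};z)=\overline{\mathcal{L}}(\cm{A};z),
\]
where $b>0$ is a tuning parameter. We call $\bm{F}$ \emph{balanced} if every $\bm{D}_k$ is zero.

Let $\cm{G}_0(\bm{F})$ and $\bm{G}_k(\bm{F})$ be estimates of the expected partial gradients of $\mathcal{L}$ in $\cm{S}$ and $\bm{U}_k$. Given a penalty weight $a>0$, a step size $\eta>0$ and an initial value $\bm{F}^{(0)}$, Algorithm~1 of \citet{zhang2024} computes, for $t=0,\dots,T-1$,
\begin{equation}\label{eq:alg}
\begin{split}
\cm{S}^{(t+1)}&=\cm{S}^{(t)}-\eta\,\cm{G}_0(\bm{F}^{(t)}),\\
\bm{U}_k^{(t+1)}&=\bm{U}_k^{(t)}-\eta\,\bm{G}_k(\bm{F}^{(t)})-\eta a\,\bm{U}_k^{(t)}\bm{D}_k^{(t)},\qquad k=1,\dots,d.
\end{split}
\end{equation}

\subsection{Local Convergence Analysis}

The following two conditions are those of \citet{zhang2024}. The first concerns the loss and the second the estimates. Expectations are over $z$, with the parameter held fixed.

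\begin{definition}[Restricted correlated gradient]\label{def:1}
The RCG condition holds with parameters $0<\alpha\leq\beta$ if, whenever $\mathrm{rank}(\cm{A}_{(k)})\leq r_k$ for all $k$,
\[
\langle\mathbb{E}\nabla\overline{\mathcal{L}}(\cm{A};z),\cm{A}-\cm{A}^*\rangle
\geq\frac{\alpha}{2}\fn{\cm{A}-\cm{A}^*}^2+\frac{1}{2\beta}\fn{\mathbb{E}\nabla\overline{\mathcal{L}}(\cm{A};z)}^2.
\]
\end{definition}

\begin{definition}[Stability]\label{def:2}
The estimates are stable at $\bm{F}$ with parameters $\phi,\xi_0,\dots,\xi_d\geq0$ if
\begin{align*}
\fn{\cm{G}_0(\bm{F})-\mathbb{E}\nabla_{\cm{S}}\mathcal{L}(\bm{F};z)}^2&\leq\phi\fn{\cm{A}-\cm{A}^*}^2+\xi_0^2,\\
\fn{\bm{G}_k(\bm{F})-\mathbb{E}\nabla_{\bm{U}_k}\mathcal{L}(\bm{F};z)}^2&\leq\phi\fn{\cm{A}-\cm{A}^*}^2+\xi_k^2,\qquad k=1,\dots,d.
\end{align*}
\end{definition}

Put $\xi=(\sum_{k=0}^d\xi_k^2)^{1/2}$, $\bar\sigma=\max_k\|\cm{A}^*_{(k)}\|$, $\underline\sigma=\min_k\sigma_{r_k}(\cm{A}^*_{(k)})$ and $\kappa=\bar\sigma/\underline\sigma$. Fix a balanced decomposition $\cm{A}^*=\cm{S}^*\times_{j=1}^d\bm{U}_j^*$. Its rotations form the compact set
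\[
\mathcal{M}=\big\{(\cm{S}^*\times_{j=1}^d\bm{O}_j^\top,\ \bm{U}_1^*\bm{O}_1,\dots,\bm{U}_d^*\bm{O}_d):\ \bm{O}_k\in\mathbb{R}^{r_k\times r_k}\text{ orthogonal}\big\},
\]
each point of which is a balanced decomposition of $\cm{A}^*$. The estimation error is the squared distance to this set,
\[
\Err(\bm{F})=\min_{\bar{\bm{F}}\in\mathcal{M}}\fn{\bm{F}-\bar{\bm{F}}}^2.
\]

\begin{theorem}\label{thm:1}
For every $K\geq1$ there are constants $c,C>0$, depending only on $d$ and $K$, with the following property. Let the RCG condition hold, and let the estimates be stable at $\bm{F}^{(0)},\dots,\bm{F}^{(T-1)}$. Assume that
\begin{gather}
\frac1K\leq\frac{\bar\sigma}{b^{d+1}}\leq K,\qquad
\frac{1}{K\kappa^2}\leq\frac{a}{\alpha b^{2d-2}}\leq K,\qquad
\eta=\frac{\eta_0}{\beta b^{2d}}\ \text{ with }0<\eta_0\leq c,\label{eq:tuning}\\
\Err(\bm{F}^{(0)})\leq c\,\alpha\beta^{-1}\kappa^{-2}b^2,\qquad
\phi\leq c\,\alpha^2\kappa^{-2}b^{2d},\label{eq:init}\\
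\xi^2\leq c\,\alpha^3\beta^{-1}\kappa^{-6}b^{4d+2}.\label{eq:noise}
\end{gather}
Then, with $\rho=c\,\eta_0\alpha\beta^{-1}\kappa^{-2}$, the iterates \eqref{eq:alg} satisfy, for $t=1,\dots,T$,
\begin{equation}\label{eq:main1}
\Err(\bm{F}^{(t)})\leq(1-\rho)^t\,\Err(\bm{F}^{(0)})+C\alpha^{-2}\kappa^4b^{-4d}\xi^2
\end{equation}
and
\begin{equation}\label{eq:main2}
\begin{split}
\fn{\cm{A}^{(t)}-\cm{A}^*}^2\leq{}&C(1-\rho)^t\Big\{\kappa^2\fn{\cm{A}^{(0)}-\cm{A}^*}^2+b^{2d-2}\sum_{k=1}^d\fn{\bm{D}_k^{(0)}}^2\Big\}\\
&+C\alpha^{-2}\kappa^4b^{-2d}\xi^2.
\end{split}
\end{equation}
Condition \eqref{eq:noise} can be dropped if the bound on $\Err(\bm{F}^{(0)})$ in \eqref{eq:init} holds for all of $\bm{F}^{(0)},\dots,\bm{F}^{(T)}$.
\end{theorem}

Take $\eta_0$ to be a small constant and substitute $b\asymp\bar\sigma^{1/(d+1)}$. This gives the initialization radius, the contraction factor and both statistical errors in Theorem~1 of \citet{zhang2024}. Their conditions $a\asymp\alpha\kappa^{-2}\bar\sigma^{(2d-2)/(d+1)}$ and $\phi\lesssim\alpha^2\kappa^{-4}\bar\sigma^{2d/(d+1)}$ are special cases of \eqref{eq:tuning} and \eqref{eq:init}. The constants do not depend on the dimensions or the ranks.

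\begin{remark}\label{rem:1}
Theorem~\ref{thm:1} corrects the printed statement in three places. None of the corrections removes a case that the original argument establishes.
\begin{itemize}
\item[(a)] The printed step size is $\eta\asymp\alpha\beta^{-1}\kappa^2$. The one in \eqref{eq:tuning} is the one chosen in Step~4 of the original proof.
\item[(b)] The printed statement places no bound on $\xi$. Its proof requires, as condition (C2), that all iterates stay within the initialization radius, and the last sentence of Theorem~\ref{thm:1} covers that case. To verify (C2) by induction, the statistical error in \eqref{eq:main1} must fit within the radius, which is what \eqref{eq:noise} says. After conversion of notation, \eqref{eq:noise} is also the signal-to-noise condition in Theorem~3.1 of \citet{han2022}.
\item[(c)] The printed form of \eqref{eq:main2} omits the terms $\bm{D}_k^{(0)}$. They vanish for a balanced initial value, which \citet{han2022} assume and which the regression initializations of \citet{zhang2024} produce.
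\end{itemize}
\end{remark}

\section{Examples on the Conditions}\label{sec:3}

\subsection{Necessity of the Corrections}

A scalar model accounts for all three parts of Remark~\ref{rem:1}. Note that exact gradients are stable with arbitrarily small $\phi$ and $\xi$.

\begin{example}
Let $p_k=r_k=1$, $\cm{A}^*=1$ and $\overline{\mathcal{L}}(\cm{A};z)=\gamma(\cm{A}-1)^2/2$. Take $\alpha=\beta=a=\gamma$ and $b=\kappa=1$. All coordinates of a point of $\mathcal{M}$ are $\pm1$. Fix a small $h>0$.
\begin{itemize}
\item[(a)] Start at $(1+h,1,\dots,1)$ with exact gradients. Then $\cm{S}^{(1)}=1+h-\eta\gamma h$. The printed rule gives $\eta\asymp1$ for every $\gamma$, so $\Err(\bm{F}^{(1)})\to\infty$ as $\gamma\to\infty$, although $\Err(\bm{F}^{(0)})=h^2$.
\item[(b)] Let $\gamma=1$ and start at $(1,\dots,1)$. Let $\cm{G}_0$ have the constant bias $-\xi$, and let the other gradients be exact. Then $\bm{F}^{(1)}=(1+\eta\xi,1,\dots,1)$ and $\bm{U}_1^{(2)}=1-\eta^2\xi(1+\eta\xi)$. For fixed $\eta$ and $\xi\to\infty$, the error $\Err(\bm{F}^{(2)})$ grows like $\xi^4$, so \eqref{eq:main1} cannot hold for all $\xi$.
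\item[(c)] Let $\gamma=1$ and $u=1+h$, and start at $(1/u,u,1,\dots,1)$ with exact gradients. Then $\cm{A}^{(0)}=\cm{A}^*$ but $\cm{A}^{(1)}=1-\eta(u^2-1)\neq\cm{A}^*$. Hence \eqref{eq:main2} fails without the terms $\bm{D}_k^{(0)}$.
\end{itemize}
\end{example}

\subsection{Optimality of the Stability Condition}

The bound on $\phi$ in \eqref{eq:init} is sharp up to its constant, already for the squared loss.

\begin{example}
Let $d\geq2$, $p_k=3$, $r_k=2$ and $\overline{\mathcal{L}}(\cm{A};z)=\fn{\cm{A}-\cm{A}^*}^2/2$, where
\[
\cm{A}^*=\bm{e}_1\circ\cdots\circ\bm{e}_1+\kappa^{-1}\bm{e}_2\circ\cdots\circ\bm{e}_2
\]
and $\bm{e}_1,\bm{e}_2$ are coordinate vectors. Take $\alpha=\beta=b=1$ and $\bm{U}_k^*=(\bm{e}_1,\bm{e}_2)$. Form $\bm{F}^{(0)}$ from the true decomposition by replacing the second column of $\bm{U}_1^*$ with a unit vector $\bm{v}\perp\bm{e}_1$, where $h=\fn{\bm{v}-\bm{e}_2}\in(0,\kappa^{-1}]$ is as small as we please. Then $\fn{\cm{A}^{(0)}-\cm{A}^*}=h/\kappa$. The partial gradients in $\cm{S}$, in $\bm{U}_1$ and in each other $\bm{U}_k$ have norms $h^2/(2\kappa)$, $h/\kappa^2$ and $h^2/(2\kappa^2)$, all at most $\kappa^{-1}\fn{\cm{A}^{(0)}-\cm{A}^*}$. Estimates equal to zero are therefore stable at $\bm{F}^{(0)}$ with $\phi=\kappa^{-2}$ and $\xi=0$. As $\bm{F}^{(0)}$ is balanced, the iteration never moves.
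\end{example}

\section{Conclusion and Discussion}\label{sec:4}

When the balancing penalty is counted as part of the residual, the local convergence of robust gradient descent follows from one descent inequality. The argument is deterministic and applies to any stable gradient estimates. Whether truncated gradients are stable along the iterates in a given statistical model is a separate, probabilistic question. We have not revisited that part of the applications in \citet{zhang2024}.

The proof also suggests a sharper statistical error. Summing \eqref{eq:descent} below over $t$ bounds the average of $\fn{\cm{A}^{(t)}-\cm{A}^*}$ over $0\leq t<T$ by $C\alpha^{-1}\kappa b^{-d}\xi+O(1/T)$, which saves a factor $\kappa$ over \eqref{eq:main2}. We do not know whether the last iterate enjoys the same saving under the RCG condition alone.

\appendix

\section{Convergence Analysis}\label{app}

\subsection{Proof of Theorem \ref{thm:1}}

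There are three steps. We write the algorithm in terms of one residual, prove a descent inequality, and iterate it. The two properties of the residual that we need are proved in Appendix~\ref{app:lemmas}.

\medskip
\noindent\textit{Step 1.} (The stacked residual)

\noindent Divide all decompositions by $b$ and the gradient estimates by $b^{2d+1}$, and replace the loss with $b^{-2d-2}\overline{\mathcal{L}}(b^{d+1}\,\cdot\,;z)$. This preserves $\alpha,\beta,\kappa$ and turns $(b,a,\eta,\phi,\xi)$ into $(1,ab^{2-2d},\eta b^{2d},\phi b^{-2d},\xi b^{-2d-1})$. The hypotheses and conclusions are unchanged, so we assume $b=1$.

Put $w=\sqrt{a/(2\alpha)}$, so that $(\sqrt2K\kappa)^{-1}\leq w\leq K$ by \eqref{eq:tuning}, and define
\begin{align*}
\Psi(\bm{F})&=\big(\cm{A}-\cm{A}^*,\ w\bm{D}_1,\dots,w\bm{D}_d\big),\\
\Gamma(\bm{F})&=\big(\mathbb{E}\nabla\overline{\mathcal{L}}(\cm{A};z),\ \alpha w\bm{D}_1,\dots,\alpha w\bm{D}_d\big).
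\end{align*}
Fix $t<T$, and let $\Psi$, $\Gamma$ and the Jacobian $\bm{J}$ of $\Psi$ be evaluated at $\bm{F}^{(t)}$. By the chain rule, $\bm{J}^\top\Gamma$ is the tuple of expected partial gradients, with $2\alpha w^2\bm{U}_k\bm{D}_k=a\bm{U}_k\bm{D}_k$ added to the block of $\bm{U}_k$. By stability, \eqref{eq:alg} therefore reads
\begin{equation}\label{eq:landweber}
\bm{F}^{(t+1)}=\bm{F}^{(t)}-\eta\bm{J}^\top\Gamma-\eta\bm{N},\qquad
\fn{\bm{N}}\leq\sqrt{(d+1)\phi}\,\fn{\Psi}+\xi.
\end{equation}
The first blocks of $\Gamma$ and $\Psi$ satisfy the RCG inequality by assumption. On the other blocks $\Gamma$ equals $\alpha\Psi$, and the same inequality holds because $\alpha\geq\alpha/2+\alpha^2/(2\beta)$. Adding over the blocks,
\begin{equation}\label{eq:rcg}
q:=\langle\Gamma,\Psi\rangle\geq\frac{\alpha}{2}\fn{\Psi}^2+\frac{1}{2\beta}\fn{\Gamma}^2\geq\sqrt{\alpha/\beta}\,\fn{\Gamma}\fn{\Psi}.
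\end{equation}

Write $\delta(\bm{F})=\Err(\bm{F})^{1/2}$ and $\delta_t=\delta(\bm{F}^{(t)})$. Since $\bar\sigma\leq K$, every $\bm{F}$ with $\delta(\bm{F})\leq1$ lies in the convex set
\[
\mathcal{B}=\{\bm{F}:\ \|\bm{U}_k\|\leq2K\text{ and }\|\cm{S}_{(k)}\|\leq2K\text{ for all }k\}.
\]
Lemma~\ref{lem:1} bounds the first two derivatives of $\Psi$ on $\mathcal{B}$ by a constant $L=L(d,K)\geq d+1$. As $\Psi$ vanishes on $\mathcal{M}$ and $\fn{\bm{D}_k}\leq\sqrt2K\kappa\fn{\Psi(\bm{F})}$, Lemmas~\ref{lem:1} and~\ref{lem:2} give
\begin{equation}\label{eq:equiv}
\mu\,\delta(\bm{F})\leq\fn{\Psi(\bm{F})}\leq L\,\delta(\bm{F})\quad\text{on }\mathcal{B},\qquad\text{where }\mu=\frac{1}{M\kappa},\quad M=7dKL.
\end{equation}
We take $c=(16LM^3)^{-2}$. Then $\eta\leq1/(4\beta L^2)$ and $\sqrt{(d+1)\phi}\leq\alpha\mu/16$.

\medskip
\noindent\textit{Step 2.} (Descent of the distance)

\noindent Suppose that $\delta_t\leq R:=\mu\sqrt{\alpha/\beta}/L$, and note that $R\leq1$. Let $\Delta=\bm{F}^{(t)}-\bar{\bm{F}}$, where $\bar{\bm{F}}$ is a point of $\mathcal{M}$ nearest to $\bm{F}^{(t)}$. Since $\Psi(\bar{\bm{F}})=0$, Taylor's formula at $\bm{F}^{(t)}$ and \eqref{eq:equiv} give
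\[
\fn{\bm{J}\Delta-\Psi}\leq\tfrac12L\delta_t^2\leq\tfrac12\sqrt{\alpha/\beta}\,\fn{\Psi}.
\]
By \eqref{eq:rcg}, it follows that $\langle\Gamma,\bm{J}\Delta\rangle\geq q/2$. Also by \eqref{eq:rcg}, $\fn{\bm{J}^\top\Gamma}^2\leq2\beta L^2q$, and with \eqref{eq:equiv}, $q\geq\alpha\mu\delta_t\fn{\Psi}/2$. Hence
\[
\fn{\Delta-\eta\bm{J}^\top\Gamma}^2
\leq\delta_t^2-\eta q+2\eta^2\beta L^2q
\leq\delta_t^2-\frac{\eta q}{2}
\leq\Big(\delta_t-\frac{\eta\alpha\mu}{8}\fn{\Psi}\Big)^2.
\]
The last bracket is nonnegative, because $\fn{\Psi}\leq L\delta_t$ and $\eta\alpha\mu L\leq1$. Taking square roots and using \eqref{eq:landweber}, we obtain
\begin{equation}\label{eq:descent}
\delta_{t+1}\leq\fn{\Delta-\eta\bm{J}^\top\Gamma}+\eta\fn{\bm{N}}\leq\delta_t-\frac{\eta\alpha\mu}{16}\fn{\Psi}+\eta\xi.
\end{equation}

\medskip
\noindent\textit{Step 3.} (Iteration)

\noindent Put $\theta=\eta\alpha\mu^2/16\in[\rho,1)$ and $s=16\xi/(\alpha\mu^2)$. By \eqref{eq:equiv} and \eqref{eq:descent},
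\[
\delta_{t+1}\leq(1-\theta)\delta_t+\theta s\qquad\text{whenever }\delta_t\leq R.
\]
With our choice of $c$, \eqref{eq:init} gives $\delta_0\leq R$ and \eqref{eq:noise} gives $s\leq R$. By induction, $\delta_t\leq R$ for all $t\leq T$. This is the only use of \eqref{eq:noise}, which accounts for the last sentence of the theorem. Convexity of the square now gives $\delta_{t+1}^2\leq(1-\theta)\delta_t^2+\theta s^2$, and so
\[
\delta_t^2\leq(1-\rho)^t\delta_0^2+s^2,\qquad s^2=256M^4\alpha^{-2}\kappa^4\xi^2.
\]
This is \eqref{eq:main1}. For \eqref{eq:main2}, use $\fn{\cm{A}^{(t)}-\cm{A}^*}\leq L\delta_t$ from \eqref{eq:equiv}, and bound $\delta_0$ by Lemma~\ref{lem:2}.\qed

\subsection{Auxiliary Lemmas}\label{app:lemmas}

We keep the normalization $b=1$ and the definitions of $\Psi$, $\delta$ and $\mathcal{B}$. The first lemma bounds the derivatives of the residual.

\begin{lemma}\label{lem:1}
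Let $L=(d+1)^2(2K)^d+4dK^2$. At every point of $\mathcal{B}$, the first and second derivatives of $\Psi$ along any unit direction have norm at most $L$. In particular, $\Psi$ is $L$-Lipschitz on $\mathcal{B}$.
\end{lemma}

\begin{proof}
Let $\bm{H}=(\cm{H}_0,\bm{H}_1,\dots,\bm{H}_d)$ be the direction. The tensor $\cm{A}$ is linear in each of the $d+1$ blocks of $\bm{F}$. Either derivative of $\cm{A}$ is thus a sum of at most $(d+1)^2$ Tucker products, in each of which one or two blocks of $\bm{F}$ are replaced with those of $\bm{H}$. In \eqref{eq:unfold}, measure one replaced block in the Frobenius norm, taking $k$ to be its mode if it is a factor matrix, and measure the others in the operator norm. This bounds each product by $(2K)^d$. The two derivatives of $w\bm{D}_k$ are $w(\bm{U}_k^\top\bm{H}_k+\bm{H}_k^\top\bm{U}_k)$ and $2w\bm{H}_k^\top\bm{H}_k$, each of norm at most $4K^2$.
\end{proof}

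The second lemma is the error bound, a form of Lemma~E.2 of \citet{han2022}.

\begin{lemma}\label{lem:2}
For every $\bm{F}\in\mathcal{B}$,
\[
\delta(\bm{F})\leq4dKL\kappa\fn{\cm{A}-\cm{A}^*}+2L\sum_{k=1}^d\fn{\bm{D}_k}.
\]
\end{lemma}

\begin{proof}
Fix $k$ and take a polar decomposition $\bm{U}_k=\bm{Q}\bm{P}$, with $\bm{Q}^\top\bm{Q}=\bm{I}$ and $\bm{P}\succeq0$. Since $|x-1|\leq|x^2-1|$ for $x\geq0$,
\[
\fn{\bm{U}_k-\bm{Q}}=\fn{\bm{P}-\bm{I}}\leq\fn{\bm{P}^2-\bm{I}}=\fn{\bm{D}_k}.
\]
By a second polar decomposition, choose an orthogonal $\bm{O}_k$ for which $\bm{B}=\bm{Q}^\top\bm{U}_k^*\bm{O}_k$ is symmetric and positive semidefinite. As $\|\bm{B}\|\leq1$,
\[
\fn{\bm{Q}-\bm{U}_k^*\bm{O}_k}^2=2\,\mathrm{tr}(\bm{I}-\bm{B})\leq2\,\mathrm{tr}(\bm{I}-\bm{B}^2)=2\fn{(\bm{I}-\bm{Q}\bm{Q}^\top)\bm{U}_k^*}^2.
\]
We have $\cm{A}^*_{(k)}=\bm{U}_k^*\bm{W}$ with $\sigma_{r_k}(\bm{W})\geq\underline\sigma$, while the projection $\bm{I}-\bm{Q}\bm{Q}^\top$ annihilates $\cm{A}_{(k)}$. Therefore
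\[
\underline\sigma\,\fn{(\bm{I}-\bm{Q}\bm{Q}^\top)\bm{U}_k^*}\leq\fn{(\bm{I}-\bm{Q}\bm{Q}^\top)\cm{A}^*_{(k)}}\leq\fn{\cm{A}-\cm{A}^*}.
\]
Since $1/\underline\sigma\leq K\kappa$, the three displays yield
\begin{equation}\label{eq:factor}
\fn{\bm{U}_k-\bm{U}_k^*\bm{O}_k}\leq\fn{\bm{D}_k}+\sqrt2K\kappa\fn{\cm{A}-\cm{A}^*}.
\end{equation}

Now let $\bm{F}'=(\cm{S},\bm{U}_1^*\bm{O}_1,\dots,\bm{U}_d^*\bm{O}_d)\in\mathcal{B}$, and let $\cm{A}'$ be its Tucker product. Its factor matrices have orthonormal columns, so
\[
\delta(\bm{F}')\leq\fn{\cm{S}-\cm{S}^*\times_{j=1}^d\bm{O}_j^\top}=\fn{\cm{A}'-\cm{A}^*}\leq\fn{\cm{A}-\cm{A}^*}+L\fn{\bm{F}-\bm{F}'},
\]
where the last step is Lemma~\ref{lem:1}. Thus $\delta(\bm{F})\leq\fn{\cm{A}-\cm{A}^*}+2L\fn{\bm{F}-\bm{F}'}$. Bounding $\fn{\bm{F}-\bm{F}'}$ by the sum of \eqref{eq:factor} over $k$ completes the proof.
\end{proof}

\end{document}
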